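# Learning a Shared Subspace from Nonlinear Tasks: Minimax Rates and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning extracts a common representation from many small datasets. Its sample complexity is well understood when labels are linearly correlated with inputs. In this paper, we determine it when the signal appears at a Hermite order $k\ge2$. We observe $m$ tasks with $n\ge2$ Gaussian examples each in $\mathbb R^d$. Every task has its own unknown link and index directions, and all directions lie in one $r$-dimensional subspace. For arbitrary task distributions, we show that the minimax risk of the learned subspace is
$$\frac rn\min\Big\{1,\sqrt{\frac{dr^{k-1}}{m}}\Big\}+\frac{dr}{mn}+\frac rm,$$
up to logarithmic factors and truncation at one. We also give a polynomial-time estimator with risk $\frac{d^{k/2}}{n}\min\{1,r/\sqrt m\}+\frac rm$, and we prove a matching lower bound for low-degree polynomials, again up to logarithms. All four parameters may grow. For short tasks, the two thresholds on the number of tasks differ by the factor $(d/r)^{k-1}$.

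## 1 Introduction

Multi-task representation learning uses related prediction problems to find features that serve all of them [1, 2]. A typical application has many tasks and few examples per task. For example, the users of a service may respond to the same few attributes of a product, each in a different way, while each user rates only a handful of products. The basic question is how many tasks are needed to find these attributes.

For linear tasks with a shared $r$-dimensional subspace of $\mathbb R^d$, this question has been answered. Du et al. [3] and Tripuraneni et al. [4] gave early guarantees. Kong et al. [5] and Duchi et al. [6] multiplied independent statistics from the same task, which works with two examples per task. Niu et al. [7] obtained the minimax rate: for diverse tasks with $n\le d$ examples each, about $dr/n+dr^2/n^2$ tasks are necessary and sufficient. Cai et al. [8] related the rate to the task covariance in several parametric models. For unknown task-specific links, Cui et al. [9] averaged the sliced inverse regression matrices [10] of the tasks, which are positive semidefinite and supported on the common subspace. That method needs a signal of first order in the input.

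A nonlinear task may have no such signal. Damian et al. [11] introduced the *generative exponent*, the first Hermite order $k$ at which some function of the label is correlated with the input. For one task with $k\ge2$, about $d$ examples suffice statistically, while low-degree methods need about $d^{k/2}$. Extensions to several indices are given in [12, 13]. These results do not answer the multi-task question. Each task may be far too short to be learned alone, and different links may cancel, so that the pooled data are pure noise.

Some nonlinear multi-task guarantees are available. Collins et al. [14] analyzed two-layer networks on a family of classification tasks. Oko et al. [15] studied transformers pretrained on single-index tasks with directions in a common subspace. Their sufficient sample size is a power of $d$ that grows with the information exponent of the links. Aliakbarpour et al. [16] studied distribution-free classification with few examples per task. To our knowledge, neither the minimax rate nor the computational threshold was known for tasks of generative exponent $k\ge2$.

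We determine both, up to logarithmic factors, with the computational lower bound stated for low-degree polynomials. Each rate has a plateau that is absent from the linear theory. Statistically, increasing the number of tasks from $d$ to $dr^{k-1}$ does not reduce the term $r/n$. Computationally, fewer than $r^2$ tasks do not reduce the single-task term $d^{k/2}/n$.

Our spectral estimator combines the averaging of task-level matrices in [5, 6, 9] with the Hermite tensor statistic of Damian et al. [12]. The minimax estimator uses two tests, one for many weak signals and one for a few strong signals. The computational lower bound uses the cumulant method of Schramm and Wein [17].

The rest of the paper has three parts. Section 2 describes the model and the estimators, Section 3 states the guarantees, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Learning Scenario

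We first fix notation. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. The orthogonal projector onto $U$ is $P_U$. Let $h_j$ be the orthonormal Hermite polynomials. The symmetric tensor $H_j(x)$ is defined by $\langle H_j(x),u^{\otimes j}\rangle=h_j(\langle u,x\rangle)$ for unit vectors $u$. The integers $k\ge2$ and $q\ge1$ are fixed, and the positive constants $c,C$ depend only on them.

### 2.1 Problem Formulation

A task $\tau$ is a distribution of pairs $(x,y)$ with
$$x\sim N(0,I_d),\qquad y\perp\!\!\!\perp x\mid P_{W_\tau}x,\qquad \dim W_\tau\le q.\tag{1}$$
The case $q=1$ is the single-index model with an arbitrary noisy link. We draw tasks $\tau_1,\dots,\tau_m$ from an unknown distribution $\mu$ and observe $n$ examples $(x_{ij},y_{ij})$ from task $i$. All the spaces $W_\tau$ lie in an unknown $r$-dimensional subspace $V$.

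Fix a map $\phi$ from labels to the unit ball of $\mathbb R^{N_\phi}$. Examples are $\phi(y)=y$ for labels in $[-1,1]$, and the vector of indicators of a partition into slices. Define
$$G=H_k(x)\otimes\phi(y),\qquad T_\tau=\mathbb E_\tau G.$$
We also regard these tensors as matrices with $d$ rows, indexed by the first mode. By (1), $T_\tau\in W_\tau^{\otimes k}\otimes\mathbb R^{N_\phi}$. By Bessel's inequality, $\|T_\tau\|\le1$. The matrix $\Lambda=\mathbb E_\mu T_\tau T_\tau^\top$ is therefore supported on $V$, and different links cannot cancel in it.

The learner outputs an $r$-dimensional subspace $U$. Its risk is the order-$k$ signal that it discards on a new task:
$$\mathcal R_\mu(U)=\mathbb E_\mu\|(I-P_U)T_\tau\|^2=\operatorname{tr}\{(I-P_U)\Lambda\}\in[0,1].\tag{2}$$

**Remark 1.** The risk controls two familiar errors. First, under the usual diversity assumption $\Lambda\succeq\alpha P_V/r$, we have $\|P_U-P_V\|^2/r\le2\mathcal R_\mu(U)/\alpha$.

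Second, let $\phi(y)=y$ and $\mathbb E[y\mid x]=g(\langle w,x\rangle)$, where $\|w\|=1$ and $g=\sum_jg_jh_j$. The best predictor based on $P_Ux$ has excess squared error $\sum_jg_j^2(1-\|P_Uw\|^{2j})$. If $\sum_jjg_j^2\le Cg_k^2$, this is within a constant factor of the task's contribution $g_k^2(1-\|P_Uw\|^2)$ to (2). The links in our lower bounds have this property. Thus our rates also describe excess prediction risk on this class.

### 2.2 A Spectral Estimator

Write $T_i=T_{\tau_i}$, $G_{ij}=H_k(x_{ij})\otimes\phi(y_{ij})$ and $n_0=\lfloor n/2\rfloor$. Let $S_i$ and $S_i'$ be the averages of $G_{ij}$ over the first $n_0$ and the next $n_0$ examples of task $i$. Given the task, $S_iS_i'^\top$ is unbiased for $T_iT_i^\top$. The procedure $\mathrm{Spec}(r)$ returns the span of the $r$ leading eigenvectors of
$$M=\frac1{2m}\sum_{i=1}^m\big(S_iS_i'^\top+S_i'S_i^\top\big).$$

**Algorithm 1.**

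1. If $m\ge r^2$ or $n<4$, return $\mathrm{Spec}(r)$.
2. Otherwise, for each $i$, apply $\mathrm{Spec}(q)$ to the first $n_0$ examples of task $i$ alone. Call the result $\hat W_i$, and set $\hat T_i=(P_{\hat W_i}^{\otimes k}\otimes I)S_i'$.
3. Return the span of the $r$ leading eigenvectors of $\sum_i\hat T_i\hat T_i^\top$.

The running time is polynomial in $d,m,n,N_\phi$.

### 2.3 A Two-Test Estimator

The second estimator searches over subspaces. It rejects a candidate $U$ when another subspace $U'$ exhibits signal outside $U$.

Put $L=\log(dmnN_\phi)$ and $\eta=1/(mn)$. Let $\mathcal N$ be an $\eta$-net of the $r$-dimensional subspaces for the distance $\|P_U-P_{U'}\|_{\rm op}$, of size at most $(C/\eta)^{dr}$. With sufficiently large constants $C_1,C_2$, set
$$\beta=2\log|\mathcal N|+2L,\quad b=e(4L)^{k/2},\quad v=\frac{C_1L^k}{n},\quad\theta_1=v(r+L),\quad\theta_2=\frac{C_2L^{k+1}r^{k/2}}{n}.$$

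For $U,U'\in\mathcal N$, let $A=(I-P_U)U'$ and define the projector
$$Q=P_A\otimes P_{U'}^{\otimes(k-1)}\otimes I.$$
Take $1/(2k)$-nets of the unit spheres of $A$ and $U'$, each of size at most $(1+4k)^r$. Let $\mathcal K$ contain the tensors $u=u_1\otimes\dots\otimes u_k$ with $u_1$ in the first net and the other factors in the second. Write $G[u]\in\mathbb R^{N_\phi}$ for the contraction of $G$ with $u$. The two statistics of task $i$ are
$$\hat a_i=\max_{u\in\mathcal K}\Big\|\frac1n\sum_{j=1}^nG_{ij}[u]\,\mathbf 1\{\|G_{ij}[u]\|\le b\}\Big\|,\qquad \psi_i=\operatorname{clip}_{[-\theta_2,\theta_2]}\langle QS_i,S_i'\rangle.$$
An empty maximum is zero.

**Algorithm 2.** Return a subspace $U\in\mathcal N$ such that, for every $U'\in\mathcal N$,
$$\sum_i(\hat a_i^2-4\theta_1)_+\le8v\beta\qquad\text{and}\qquad\sum_i\psi_i\le4\theta_2\sqrt{m\beta}.\tag{3}$$
If there is none, return any element of $\mathcal N$.

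The first test detects tasks with a large signal outside $U$. The second accumulates signals that are too small to detect in any single task.

## 3 Theoretical Studies

Our bounds are non-asymptotic. We use the following conditions.

- **(C1)** The tasks are independent draws from $\mu$. Given the tasks, the examples are independent, and $n\ge2$.
- **(C2)** For some $r$-dimensional subspace $V$, almost every task satisfies (1) with $W_\tau\subseteq V$. Moreover, $q\le r\le d/2$.

Condition (C1) cannot be extended to $n=1$. In the construction of Appendix B.2, a single example from a random task has a label independent of its input. Condition (C2) requires no smoothness of the links, no minimum signal and no task diversity.

Two lemmas separate the noise within tasks from the sampling of tasks. Let $Z_i=S_i-T_i$ and $Z_i'=S_i'-T_i$. Define $\mathbf T=m^{-1/2}[T_1,\dots,T_m]$, and define $\mathbf Z,\mathbf Z'$ in the same way. The risk on the observed tasks is $\hat{\mathcal R}(U)=\|(I-P_U)\mathbf T\|^2$.

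**Lemma 1.** *Under (C1) and (C2), if $mn\ge d$, then conditionally on the tasks,*
$$\mathbb E\|\mathbf Z\mathbf Z'^\top\|_{\rm op}\le CL^{k+2}\frac{d^{k/2}}{n\sqrt m}.$$

**Lemma 2.** *Under (C1) and (C2), every estimator $\hat U$ satisfies*
$$\mathbb E\mathcal R_\mu(\hat U)\le2\,\mathbb E\hat{\mathcal R}(\hat U)+CLr/m.$$

We now state the minimax rate. Define
$$\varepsilon_{\rm stat}=\min\Big\{1,\ \frac rn\min\Big(1,\sqrt{\frac{dr^{k-1}}m}\Big)+\frac{dr}{mn}+\frac rm\Big\}.$$

**Theorem 1.** *Under (C1) and (C2), Algorithm 2 satisfies*
$$\mathbb E\mathcal R_\mu(\hat U)\le CL^{k+2}\varepsilon_{\rm stat}.$$
*Conversely, let $y\in\{-1,1\}$ and $\phi(y)=y$. For every estimator, there is a distribution $\mu$ of single-index tasks satisfying (C2) for which $\mathbb E\mathcal R_\mu(\hat U)\ge c\,\varepsilon_{\rm stat}$.*

The terms $dr/(mn)$ and $r/n$ count the shared and the task-specific parameters. The theorem shows that the second cost can be reduced, but only after about $dr^{k-1}$ tasks have been seen.

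For polynomial-time estimation, define
$$\varepsilon_{\rm comp}=\min\Big\{1,\ \frac{d^{k/2}}n\min\Big(1,\frac r{\sqrt m}\Big)\Big\}.$$

**Theorem 2.** *Under (C1) and (C2), Algorithm 1 satisfies*
$$\mathbb E\mathcal R_\mu(\hat U)\le CL^{k+2}\big(\varepsilon_{\rm comp}+r/m\big).$$

The term $r/m$ is necessary by Theorem 1. The next theorem addresses the other term. We say that a matrix-valued statistic has *label degree* at most $D$ if its entries are polynomials of degree at most $D$ in the binary labels. The coefficients may be arbitrary functions of all the inputs. This class contains every polynomial of degree $D$ in the data, including the powers $M^j$ with $2j\le D$.

**Theorem 3.** *Let $y\in\{-1,1\}$ and $\phi(y)=y$. Suppose that $d\ge Cr$, $D\ge1$ and $(CDL)^{12}\le d$. There is a random distribution $\mu$ of single-index tasks satisfying (C2), together with a positive semidefinite matrix $\Theta$ of trace $r$ supported on $V$, with the following properties. Expectations include the draw of $(\mu,\Theta)$.*

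*(a) Every estimator with $\mathbb E\mathcal R_\mu(\hat U)\le c(DL)^{-6k}\varepsilon_{\rm comp}$ satisfies $\mathbb E\langle P_{\hat U},\Theta\rangle\ge r/2$.*

*(b) Every statistic $F$ of label degree at most $D$ with $\mathbb E\|F\|^2\le r$ satisfies $\mathbb E\langle F,\Theta\rangle\le2r\sqrt{r/d}$.*

The normalization in (b) is that of a rank-$r$ projector. The constant matrix $\sqrt{r/d}\,I$ already achieves $r\sqrt{r/d}$. Thus low-degree statistics gain at most a factor of two over ignoring the data, whereas an estimator with the risk in (a) must capture a constant fraction of $\Theta$. For polylogarithmic $D$, this matches Theorem 2 up to logarithms.

Table 1 lists the resulting numbers of tasks for a small constant risk.

**Table 1.** Number of tasks needed, with logarithmic factors suppressed.

| Examples per task | Any estimator | Polynomial time (tight for low degree) |
|---|---|---|
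| $2\le n\ll r$ | $dr^{k+1}/n^2$ | $d^kr^2/n^2$ |
| $r\ll n\ll d^{k/2}$ | $dr/n+r$ | $d^kr^2/n^2$ |
| $n\gg d^{k/2}$ | $r$ | $r$ |

The statistical requirement drops by a factor $r^{k-1}$ near $n=r$. The computational requirement drops by a factor $r$ near $n=d^{k/2}$.

**Remark 2.** The lower bounds in Table 1 do not rely on rare or weak tasks. In these regimes, our constructions give every task a signal of constant strength and satisfy $\Lambda\succeq cP_V/r$. For Theorem 3, this holds outside an event of probability at most $2e^{-cd}$. The table therefore remains valid under the usual signal and diversity assumptions.

## 4 Discussions & Conclusions

We determined how the number of tasks, the task length and the two dimensions govern the learning of a shared subspace from signals of order $k\ge2$. The upper bounds allow arbitrary links and task distributions, and the lower bounds already hold for binary single-index tasks.

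The bounds match up to logarithmic factors, which we have not optimized. Theorem 3 is an unconditional statement about low-degree statistics. It is evidence of hardness for general polynomial-time algorithms, but not a proof of it. Rates for a growing number $q$ of indices per task remain open, as do rates for tasks whose directions must be found in several stages.

## Appendix A: Proofs of Lemmas 1 and 2

The standard facts (F1)–(F6) are stated in Appendix E. We begin with moment bounds for one task.

**Lemma 3.** *Let $Y$ be a fixed tensor. Let $Q=P_1\otimes\dots\otimes P_k\otimes I$, where the $P_l$ are orthogonal projectors, and put $N=\prod_l\operatorname{rank}P_l$. Then*
$$\mathbb E\langle G,Y\rangle^2\le\|Y\|^2,\qquad\mathbb E\|QG\|^2\le N.$$
*For $\nu\ge2$, the $L^\nu$ norms of $\langle G,Y\rangle$ and $\|QG\|$ are at most $\nu^{k/2}\|Y\|$ and $\nu^{k/2}\sqrt N$. These $L^\nu$ bounds also hold with $Z_i$ in place of $G$, after multiplication by $C\sqrt{\nu/n}$.*

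*Proof.* Since $\|\phi\|\le1$, we have $|\langle G,Y\rangle|\le\|Y[H_k(x)]\|$ and $\|QG\|\le\|(P_1\otimes\dots\otimes P_k)H_k(x)\|$. The right sides are norms of vector-valued polynomials of degree $k$. By (F1), their second moments are at most $\|Y\|^2$ and $N$, and hypercontractivity gives the $L^\nu$ bounds.

For independent Euclidean vectors $X_j$, symmetrization and Khintchine's inequality give
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|_{L^\nu}\le C\sqrt\nu\Big(\sum_j\|X_j\|_{L^\nu}^2\Big)^{1/2}.$$
This proves the last claim. ∎

### A.1 Proof of Lemma 1

The $L^2$ norm of a maximum of at most $mn$ variables is at most $e$ times their largest $L^{4L}$ norm. We use this fact with (F2) twice.

First, $\mathbf Z'$ is a sum of $mn_0$ independent centered matrices. Each has one nonzero block, equal to $(G_{ij}-T_i)/(n_0\sqrt m)$. Lemma 3 gives $\mathbb EGG^\top\preceq d^{k-1}I$ and $\mathbb EG^\top G\preceq dI$. The variance parameter is therefore at most $d^{k-1}/n_0$. The expected largest squared norm of a summand is at most $CL^kd^k/(mn^2)$. Since $mn\ge d$, (F2) yields
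$$\mathbb E\|\mathbf Z'\|_{\rm op}^2\le CL^{k+2}d^{k-1}/n.\tag{4}$$

Next, condition on $\mathbf Z'$ and write
$$\mathbf Z\mathbf Z'^\top=\frac1{mn_0}\sum_{i\le m}\sum_{j\le n_0}(G_{ij}-T_i)Z_i'^\top.$$
For a unit vector $u\in\mathbb R^d$, applying Lemma 3 to each coordinate gives
$$\mathbb E\|u^\top G_{ij}Z_i'^\top\|^2\le\|Z_i'\|^2,\qquad\mathbb E\|G_{ij}Z_i'^\top u\|^2\le d\|Z_i'^\top u\|^2.$$
Since $\|\mathbf Z'\|^2\le d\|\mathbf Z'\|_{\rm op}^2$, the variance parameter is at most $d\|\mathbf Z'\|_{\rm op}^2/(mn_0)$.

Similarly, the conditional $L^{4L}$ norm of $\|(G_{ij}-T_i)Z_i'^\top\|$ is at most $CL^{k/2}\sqrt d\,\|Z_i'\|$. Lemma 3 also gives $\mathbb E\max_i\|Z_i'\|^2\le CL^{k+1}d^k/n$. Now (F2) and (4) imply
$$\mathbb E\|\mathbf Z\mathbf Z'^\top\|_{\rm op}\le CL^{(k+3)/2}\frac{d^{k/2}}{n\sqrt m}+CL^{k+3/2}\frac{d^{(k+1)/2}}{mn^{3/2}}.$$
The result follows from $d\le mn$. ∎

### A.2 Proof of Lemma 2

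Let $\gamma=32L/m$. The claim is trivial if $\gamma>1$. Otherwise, work on $V$ and set
$$X_i=(\Lambda+\gamma I)^{-1/2}(T_iT_i^\top+\gamma I)(\Lambda+\gamma I)^{-1/2}.$$
These matrices have mean $I$ and operator norm at most $2/\gamma$. By (F3), we have $\Lambda\preceq2\mathbf T\mathbf T^\top+\gamma P_V$ except with probability $re^{-2L}\le1/m$. On this event, $\mathcal R_\mu(U)\le2\hat{\mathcal R}(U)+\gamma r$ for every $U$. On its complement, the risk is at most one. ∎

## Appendix B: Proof of Theorem 1

### B.1 Upper bound

Condition on the tasks. For a pair $U,U'\in\mathcal N$, put $\delta_i(U,U')=\|QT_i\|^2$. Choose $V_0\in\mathcal N$ within distance $\eta$ of $V$.

**Approximation by the net.** If $U=V_0$, then $A\perp V_0$, so
$$\delta_i(V_0,U')\le\eta^2.\tag{5}$$
If $U'=V_0$, then $P_Aw=(I-P_U)w$ for every $w\in V_0$. Hence $\tilde T_i=(P_{V_0}^{\otimes k}\otimes I)T_i$ satisfies $Q\tilde T_i=(I-P_U)\tilde T_i$. Since $\|T_i-\tilde T_i\|\le k\eta$,
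$$\|(I-P_U)T_i\|^2\le2\delta_i(U,V_0)+8k^2\eta^2.\tag{6}$$

**The first statistic.** Fix $U,U'$ and let $a_i=\max_{u\in\mathcal K}\|T_i[u]\|$. The tensor $QT_i$ is supported on a space of dimension at most $q$ in each of its first $k$ modes. Also, the maximum of a $k$-linear map over $1/(2k)$-nets is at least half its supremum over the spheres. Therefore
$$\delta_i/(4q^k)\le a_i^2\le\delta_i.\tag{7}$$

By Lemma 3 with $\nu=4L$, truncation changes the mean of $G_{ij}[u]$ by at most $be^{-4L}\le b/\sqrt n$. The expected distance of the truncated average from its mean is at most $n^{-1/2}$. By the bounded differences inequality, its distance from $T_i[u]$ exceeds $(1+b)/\sqrt n+t$ with probability at most $e^{-nt^2/(2b^2)}$.

Let $\Delta_i=|\hat a_i-a_i|$. For large $C_1$, a union bound over $\mathcal K$ gives $\Pr\{\Delta_i^2>v(r+s)\}\le e^{-s}$ for all $s\ge0$. The independent variables $X_i=(\Delta_i^2-\theta_1)_+/v$ thus satisfy $\mathbb Ee^{X_i/2}\le1+e^{-L}$. Since $(1+e^{-L})^m\le e$, Markov's inequality shows that
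$$\sum_i(\Delta_i^2-\theta_1)_+\le4v\beta\tag{8}$$
except with probability $e^{1-2\beta}\le e^{-\beta}$.

**The second statistic.** Write
$$Y_i=\langle QS_i,S_i'\rangle-\delta_i=\langle QT_i,Z_i+Z_i'\rangle+\langle Z_i,QZ_i'\rangle.$$
This variable is centered. Apply Lemma 3 with $\nu=4L$, conditioning on $Z_i'$ in the last term. For large $C_2$,
$$\|Y_i\|_{L^\nu}\le CL^{(k+1)/2}\sqrt{\delta_i/n}+CL^{k+1}r^{k/2}/n\le\frac{\delta_i+\theta_2}{8e}.$$
If $\delta_i\le\theta_2/2$, then
$$|\mathbb E\psi_i-\delta_i|\le\mathbb E\big[|Y_i|\mathbf 1\{|Y_i|>\theta_2/2\}\big]\le\theta_2e^{-\nu}\le\theta_2/m.\tag{9}$$
If $\delta_i>\theta_2/2$, then $\Pr\{|Y_i|>\delta_i/2\}\le e^{-\nu}$, so $\mathbb E\psi_i\ge\theta_2/4-2\theta_2e^{-\nu}$. In both cases,
$$\mathbb E\psi_i\ge\tfrac14\min(\delta_i,\theta_2)-\theta_2/m.\tag{10}$$
By Hoeffding's inequality, except with probability $2e^{-\beta}$,
$$\Big|\sum_i(\psi_i-\mathbb E\psi_i)\Big|\le\theta_2\sqrt{2m\beta}.\tag{11}$$

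**Combining the tests.** Except with probability $3e^{-2L}\le1/m$, both (8) and (11) hold for all pairs in $\mathcal N$. We work on this event.

The candidate $V_0$ passes both tests. Indeed, (5) and (7) give $\hat a_i^2\le2\theta_1+2\Delta_i^2$, so (8) implies the first inequality in (3). Since $\eta^2\le\theta_2/(2m)$, (9) and (11) imply the second.

The output $\hat U$ therefore satisfies (3). Take $U'=V_0$. From $a_i^2\le2\hat a_i^2+2\Delta_i^2$, together with (3), (7) and (8), we obtain
$$\sum_i(\delta_i-40q^k\theta_1)_+\le Cv\beta.$$
From (3), (10) and (11),
$$\sum_i\min(\delta_i,\theta_2)\le C\theta_2\sqrt{m\beta}.$$
Because $k\ge2$, we have $\theta_1\le C\theta_2$. Splitting each $\delta_i$ at $40q^k\theta_1$ now gives
$$\frac1m\sum_i\delta_i\le C\min\big\{\theta_1,\theta_2\sqrt{\beta/m}\big\}+Cv\beta/m.$$
Finally, substitute $\beta\le CdrL$ and apply (6) and Lemma 2. ∎

### B.2 Lower bound

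Take a nonzero, nonnegative, smooth function of compact support. Divide its $k$-th derivative by the standard Gaussian density, and rescale the result to a function $\sigma$ with $|\sigma|\le1$. Integration by parts shows that $\sigma=\sum_{j\ge k}\sigma_jh_j$ with $\sigma_k\ne0$.

For $\|w\|\le1$, define
$$\sigma_w(x)=\mathbb E_{z\sim N(0,1)}\,\sigma\big(\langle w,x\rangle+\sqrt{1-\|w\|^2}\,z\big)=\sum_{j\ge k}\sigma_j\langle H_j(x),w^{\otimes j}\rangle.\tag{12}$$
For $|\xi|\le1$, let $\tau(\xi,w)$ be the binary task with $\mathbb E[y\mid x]=\xi\sigma_w(x)$. Its tensor is $\xi\sigma_kw^{\otimes k}$. Given $p,\lambda\in(0,1]$, we use the law
$$\Pr(\xi=\sqrt\lambda)=\Pr(\xi=-\sqrt\lambda)=p/2,\qquad\Pr(\xi=0)=1-p.\tag{13}$$

Let $\mu_V$ draw $\xi$ from (13) and, independently, $w$ uniformly from the unit sphere of $V$. Then
$$\mathcal R_{\mu_V}(U)=\frac{p\lambda\sigma_k^2}{r}\operatorname{tr}\{(I-P_U)P_V\}=\frac{p\lambda\sigma_k^2}{2r}\|P_U-P_V\|^2.\tag{14}$$
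Let $\mathbb P_V$ be the law of one dataset of size $n$, and let $\mathbb Q$ be its law when $\xi=0$. Apply Fano's inequality to the packing in (F4). By (14), the minimax risk is at least $cp\lambda$ whenever
$$m\,\mathrm{KL}(\mathbb P_V\|\mathbb Q)\le dr/4\quad\text{for all }V.\tag{15}$$

**First term.** Take $\lambda=\min\{1,r/(4n)\}$. For independent directions $w,w'$, put $\rho=\langle w,w'\rangle$ and $\Gamma=\mathbb E_x\sigma_w\sigma_{w'}$. By (12), $|\Gamma|\le|\rho|^k$. Expanding the likelihood ratio gives
$$\chi^2(\mathbb P_V\|\mathbb Q)=p^2\,\mathbb E\Big[\frac{(1+\lambda\Gamma)^n+(1-\lambda\Gamma)^n}2-1\Big]\le(pn\lambda)^2\,\mathbb E\big[\rho^{2k}e^{n\lambda\rho^2}\big].$$
Here we used $\cosh t-1\le t^2e^{|t|}$ and $k\ge2$.

The even moments of $\rho$ are at most those of $N(0,1/r)$, and $n\lambda\le r/4$. The last expectation is therefore at most $Cr^{-k}$. Since $\mathrm{KL}\le\chi^2$, condition (15) holds when $p$ is chosen so that
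$$p\lambda=\min\Big\{1,\ \frac r{4n},\ \frac cn\sqrt{\frac{dr^{k+1}}m}\Big\}.$$

**Second term.** Take $p=1$. Convexity gives $\mathrm{KL}(\mathbb P_V\|\mathbb Q)\le n\lambda$. Thus (15) holds for $\lambda=\min\{1,dr/(4mn)\}$.

**Third term.** Take $\lambda=1$, $p=\min\{1,r/(4m)\}$ and a uniformly random $V$. Reveal all the $\xi_i$, and the directions of the tasks with $\xi_i\ne0$. With probability at least $1/2$, these directions span a space $V_1$ of dimension $s\le r/2$. Given this information and the data, $V$ is uniform among the $r$-dimensional spaces containing $V_1$. The conditional expectation of $\operatorname{tr}\{(I-P_{\hat U})P_V\}$ is then at least
$$(r-s)\Big(1-\frac r{d-s}\Big)\ge\frac r6.$$
By (14), the minimax risk is at least $cp$.

The largest of the three lower bounds is at least $c\,\varepsilon_{\rm stat}$. ∎

## Appendix C: Proof of Theorem 2

Condition on the tasks. We first show that the output of $\mathrm{Spec}(r)$ satisfies
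$$\mathbb E\hat{\mathcal R}(\hat U)\le CL^{k+2}\frac{rd^{k/2}}{n\sqrt m}.\tag{16}$$
This is trivial if $mn<d$. Otherwise, put $\Delta=P_{\hat U}-P_V$. Then $\Delta\mathbf T=-(I-P_{\hat U})\mathbf T$, and the optimality of $\hat U$ gives
$$0\le\langle M,\Delta\rangle=-\hat{\mathcal R}(\hat U)+\langle\Delta\mathbf T,\mathbf Z+\mathbf Z'\rangle+\langle\Delta,\mathbf Z\mathbf Z'^\top\rangle.$$

Let $\Pi$ project onto the row space of $\mathbf T$, which has dimension at most $r$. The middle term is at most $\hat{\mathcal R}(\hat U)^{1/2}\|(\mathbf Z+\mathbf Z')\Pi\|$. The nuclear norm of $\Delta$ is at most $2r$. Hence
$$\hat{\mathcal R}(\hat U)\le\|(\mathbf Z+\mathbf Z')\Pi\|^2+4r\|\mathbf Z\mathbf Z'^\top\|_{\rm op}.$$
By Lemma 3, the covariance of the vectorized matrix $\mathbf Z+\mathbf Z'$ is at most $2I/(mn_0)$. The first term thus has expectation at most $2dr/(mn_0)$. Lemma 1 now proves (16).

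For $m\ge r^2$, the theorem follows from (16) and Lemma 2. For $m<r^2$ and $n<4$, it is trivial because $\varepsilon_{\rm comp}\ge2/3$.

In the remaining case, apply (16) to one task with rank $q$, enlarging $W_{\tau_i}$ to dimension $q$ if necessary. Since $T_i$ is symmetric in its first $k$ modes,
$$\|T_i-(P_{\hat W_i}^{\otimes k}\otimes I)T_i\|^2\le k\|(I-P_{\hat W_i})T_i\|^2.$$
The average $S_i'$ is independent of $\hat W_i$. Lemma 3 therefore gives
$$\mathbb E\|\hat T_i-T_i\|^2\le CL^{k+2}d^{k/2}/n+q^k/n_0.$$

Let $\hat{\mathbf T}=m^{-1/2}[\hat T_1,\dots,\hat T_m]$. By the choice of $\hat U$,
$$\|(I-P_{\hat U})\mathbf T\|\le\|\hat{\mathbf T}-\mathbf T\|+\|(I-P_V)\hat{\mathbf T}\|\le2\|\hat{\mathbf T}-\mathbf T\|.$$
Squaring, taking expectations and applying Lemma 2 completes the proof. ∎

## Appendix D: Proof of Theorem 3

### D.1 The prior and part (a)

Let $B\in\mathbb R^{d\times r}$ have independent uniform entries in $\{\pm d^{-1/2}\}$, and put $\Theta=BB^\top$. Let $V$ be an $r$-dimensional space containing its columns. Let $\mathcal G$ be the event that all singular values of $B$ lie in $[1/2,2]$. By (F5) and the assumptions,
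$$\Pr(\mathcal G^c)\le2e^{-cd}\le d^{-D}/4.\tag{17}$$

Given $B$, task $i$ is $\tau(\xi_i,w_i)$ from Appendix B.2. Here $\xi_i$ follows (13), the vector $g_i$ is uniform on $\{\pm r^{-1/2}\}^r$, all these variables are independent, and
$$w_i=\mathbf 1_{\mathcal G}\,Bg_i/4.$$
With a large constant $C_0$, set
$$J_0=\lceil C_0DL\rceil,\qquad\rho_0=\frac{(J_0+1)^6}{\sqrt d}\le1,$$
$$\lambda=\min\Big\{\frac14,\frac1{2n\rho_0^k}\Big\},\qquad p=\min\Big\{1,\frac r{2\sqrt m\,n\lambda\rho_0^k}\Big\}.$$
These choices give $p\lambda\ge c(DL)^{-6k}\varepsilon_{\rm comp}$.

On $\mathcal G$, we have $\|w_i\|\ge1/8$, so $\Lambda\succeq cp\lambda\Theta/r$. Hence
$$\mathcal R_\mu(U)\ge cp\lambda\,\mathbf 1_{\mathcal G}\big(1-\langle P_U,\Theta\rangle/r\big).$$
Together with $\Pr(\mathcal G^c)\le1/4$, this proves (a) for a sufficiently small constant.

### D.2 Reduction to cumulants

This step is the cumulant bound of Schramm and Wein [17], written in the dual form used by Sohn and Wein [18]. We include the short proof.

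Index the examples by $e=(i,j)$, and let $i(e)=i$. Condition on all inputs $x$, and put $f_e=\xi_{i(e)}\sigma_{w_{i(e)}}(x_e)$. Then $|f_e|\le1/2$. For a set $I$ of examples, let $\kappa_I$ be the matrix of joint cumulants of the entries of $\Theta$ with $(f_e)_{e\in I}$. Define
$$\Psi=\sum_{|I|\le D}\kappa_I\prod_{e\in I}\frac{y_e-f_e}{1-f_e^2}.$$
Given also the latent variables, the factors in this product are independent and centered. Each has variance at most $4/3$, and its product with $y_e$ has mean one. For $|I'|\le D$, (F6) gives
$$\mathbb E\Big[\Psi\prod_{e\in I'}y_e\Bigm|x\Big]=\sum_{I\subseteq I'}\kappa_I\,\mathbb E\Big[\prod_{e\in I'\setminus I}f_e\Bigm|x\Big]=\mathbb E\Big[\Theta\prod_{e\in I'}y_e\Bigm|x\Big].$$
Thus $\mathbb E\langle F,\Theta\rangle=\mathbb E\langle F,\Psi\rangle$. By orthogonality and the Cauchy–Schwarz inequality, part (b) follows once we show that
$$\sum_{|I|\le D}2^{|I|}\,\mathbb E\|\kappa_I\|^2\le4r^2/d.\tag{18}$$

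The empty set contributes $\|\mathbb E\Theta\|^2=r^2/d$. Flipping the sign of $\xi_i$ shows that $\kappa_I=0$ unless $I$ contains an even number of examples from every task. Fix such a nonempty set, with $s$ examples from $t$ tasks.

For $\mathbf j=(j_e)_{e\in I}$ with all $j_e\ge k$, let $K_{\mathbf j}$ be the joint cumulant tensor of $\Theta$ and the tensors $\xi_{i(e)}w_{i(e)}^{\otimes j_e}$, $e\in I$. It has order $J+2$, where $J=\sum_ej_e\ge ks\ge4$. By (12) and (F1),
$$\mathbb E\|\kappa_I\|^2=\sum_{\mathbf j}\Big(\prod_{e\in I}\sigma_{j_e}^2\Big)\|K_{\mathbf j}\|^2.\tag{19}$$
The weights in this sum add up to at most one.

### D.3 Bounding the cumulants

We show that each task contributes a factor $1/r$ to a cumulant. Related connectivity counts appear in the clustering lower bound of Even et al. [19].

**One entry without truncation.** First replace $w_i$ by $Bg_i/4$. An entry of $K_{\mathbf j}$ involves one entry of $\Theta$ and $J$ coordinates of the vectors $Bg_i$. Expand each of them as a sum over the columns of $B$. Multilinearity gives a sum over $(c_0,\dots,c_J)\in\{1,\dots,r\}^{J+1}$. By (F6), each term has absolute value at most
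$$(s+1)^{s+1}\,p^t\lambda^{s/2}\,d^{-1}(dr)^{-J/2}.$$
The factor $p^t$ appears because every task occurs in at least one block of every partition.

Associate a bipartite multigraph with each term. One side consists of the $t$ tasks and a vertex for $\Theta$. The other consists of the columns used. Join $\Theta$ to $c_0$, and join the task of the $l$-th coordinate to $c_l$. The term vanishes in two cases.

- Some edge between a task $i$ and a column $c$ has odd multiplicity. Flipping the $c$-th coordinate of $g_i$ then changes the sign of the term.
- The graph is disconnected. The arguments of the cumulant then split into two nonempty independent groups.

A surviving graph is connected and has at most $J/2+1$ distinct edges. It therefore uses at most $J/2+1-t$ columns. Choosing first which indices coincide, we find at most $(J+1)^{J+1}r^{J/2+1-t}$ surviving terms. The entry is thus bounded by
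$$(J+1)^{2J+2}\,p^t\lambda^{s/2}\,r^{1-t}\,d^{-1-J/2}.\tag{20}$$

**The effect of truncation.** For every $B$, the entries of $\Theta$ are at most $r/d$ in absolute value. Given $B$, each coordinate of $Bg_i$ has $L^J$ norm at most $\sqrt{J/d}$. Apply Hölder's inequality to each block in the partition formula of (F6), and insert $\mathbf 1_{\mathcal G}$ one block at a time. The entry changes by at most
$$(s+1)^{s+2}\Pr(\mathcal G^c)\,\frac rd\,p^t\lambda^{s/2}(J/d)^{J/2}.$$
By (17), $\Pr(\mathcal G^c)\le r^{-t}$. This change is therefore also bounded by (20).

**Summing the entries.** Flipping a row of $B$ preserves both its law and the event $\mathcal G$. An entry of $K_{\mathbf j}$ hence vanishes unless each coordinate index occurs an even number of times. Pairing the indices shows that at most $(J+1)^{J/2}d^{J/2+1}$ entries are nonzero. For $4\le J\le J_0$, we obtain
$$\|K_{\mathbf j}\|^2\le\frac{r^2}d\Big(\frac pr\Big)^{2t}\lambda^s\frac{(J+1)^{6J}}{d^{J/2}}\le\frac{r^2}d\Big(\frac pr\Big)^{2t}(\lambda\rho_0^k)^s.$$

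Insert this bound into (19), and sum over all sets $I$ with an even number of examples in each task. Including the empty set, the contribution to (18) is at most
$$\frac{r^2}d\Big[1+\frac{p^2}{r^2}\big(\cosh(2n\lambda\rho_0^k)-1\big)\Big]^m\le\frac{r^2}d\exp\Big\{\frac{mp^2}{r^2}(2n\lambda\rho_0^k)^2\Big\}\le\frac{3r^2}d.$$
The two inequalities use the choices of $\lambda$ and $p$, respectively.

For $J>J_0$, use $\|w_i\|\le1/2$ and $\|\Theta\|\le r$. The partition formula gives $\|K_{\mathbf j}\|\le(s+1)^{s+1}r\,2^{-J}$. The remaining contribution to (18) is at most
$$2^D(mn+1)^D(D+1)^{2D+2}\,r^2\,4^{-J_0}\le r^2/d$$
when $C_0$ is large. This proves (18), and hence part (b). ∎

## Appendix E: Auxiliary Results

**(F1)** [20] For tensors $Y,Y'$ of orders $j,j'$,
$$\mathbb E\langle H_j(x),Y\rangle\langle H_{j'}(x),Y'\rangle=\mathbf 1\{j=j'\}\langle\operatorname{Sym}Y,\operatorname{Sym}Y'\rangle.$$
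A Euclidean-valued Gaussian polynomial $f$ of degree $k$ satisfies $\|f\|_{L^\nu}\le(\nu-1)^{k/2}\|f\|_{L^2}$ for $\nu\ge2$.

**(F2)** [21] Let $X_l$ be independent centered $d_1\times d_2$ matrices. Put $\ell=\log(d_1+d_2)$, and define the variance parameter $\omega=\max\{\|\sum_l\mathbb EX_lX_l^\top\|_{\rm op},\|\sum_l\mathbb EX_l^\top X_l\|_{\rm op}\}$. Then
$$\mathbb E\Big\|\sum_lX_l\Big\|_{\rm op}^2\le C\ell\omega+C\ell^2\,\mathbb E\max_l\|X_l\|_{\rm op}^2.$$

**(F3)** [22] Let $X_1,\dots,X_m$ be independent positive semidefinite $r\times r$ matrices with mean $I$ and operator norm at most $R$. Their average dominates $I/2$ except with probability $re^{-m/(8R)}$.

**(F4)** [23] For $0<\eta<1$, the rank-$r$ projectors in $\mathbb R^d$ have an operator-norm $\eta$-net of size at most $(C/\eta)^{dr}$. If $d\ge2r$, there are at least $e^{dr}$ such projectors with pairwise squared Euclidean distances at least $cr$.

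**(F5)** [24, Theorem 5.39] With probability at least $1-2e^{-ct^2}$, all singular values of a $d\times r$ matrix of independent uniform signs lie within $C\sqrt r+t$ of $\sqrt d$.

**(F6)** [17] The joint cumulant of $X_0,\dots,X_s$ is
$$\kappa(X_0,\dots,X_s)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}\mathbb E\prod_{l\in I}X_l,$$
where $\pi$ ranges over the partitions of $\{0,\dots,s\}$. The absolute values of the coefficients sum to at most $(s+1)^{s+1}$. The cumulant is multilinear, and it vanishes if its arguments split into two nonempty independent groups. It also satisfies
$$\mathbb E\prod_{l=0}^sX_l=\sum_{I\subseteq\{1,\dots,s\}}\kappa\big(X_0,(X_l)_{l\in I}\big)\,\mathbb E\prod_{l\in\{1,\dots,s\}\setminus I}X_l.$$
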